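# Discounted economic MPC without terminal conditions for storage functions that are unbounded below

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study economic model predictive control (MPC) on unbounded constraint sets. If no storage function is bounded below, the undiscounted optimal control problem can have the value $-\infty$ for every horizon $N\ge2$. We ask when a discount alone repairs this. For controllable nonlinear problems with linearly growing dynamics and quadratically growing cost, some discount makes the problem uniformly coercive if and only if the system is dissipative at infinity for every exponential discount factor in $[0,1]$. In that case every Cesàro discount of sufficiently high order does so; the linear discount is the one of order one. Under a reachability assumption, each such fixed order $s\ge2$ gives an average performance error of $O(1/N)$. Under strict pre-dissipativity and stabilizability assumptions at a minimal periodic orbit, it also gives global practical asymptotic stability. For stabilizable linear systems with asymptotically quadratic cost, the criterion is a frequency condition of Willems that is known to be insufficient without discounting. For quadratic costs, we give an exact convexity test for each order, and a sufficient order whose dependence on the frequency margin is sharp.

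## 1 Introduction

Economic MPC without terminal conditions needs almost no offline design, but its predictions can exploit the end of the horizon. One form of this appears when optimal operation is periodic: the controller may wait forever in order to end its prediction at a favorable phase [1]. Schwenkel, Hadorn, Müller and Allgöwer [2] removed this effect by weighting the $k$-th stage cost with $(N-k)/N$. Further discounts were treated in [3], and the linear one was identified with Cesàro summation in [4]. All of these works assume compact constraints and a bounded storage function.

Those assumptions exclude a second end effect. If the storage function is unbounded below, a prediction may run up an arbitrarily large debt that falls due after the horizon. Such problems are called *pre-dissipative* [5], and they already occur with linear dynamics and quadratic cost. Apart from compact constraints, the available remedy is due to Grüne and Zanon [6, 7]: a terminal cost that dominates the negative of a storage function. This requires system-specific information, which is what the discount in [2] was designed to avoid.

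We therefore ask: **for which problems can a discount replace the lower bound on the storage function?** A discount that fades out over a finite horizon has one-step ratios that fall from about $1$ to $0$. This suggests a link to the dissipativity theory of *exponentially* discounted problems [8, 9], with all discount factors involved at once. Under growth and controllability assumptions, we prove that this link is exact for uniform coercivity of the optimal control problem (OCP). We then show that, for Cesàro discounts, coercivity can take the place of compactness and bounded storage in performance and stability guarantees like those of [2]. To our knowledge, discounting has not been used for this purpose before.

For linear-quadratic problems, the answer has a classical form. Willems [10] stated that nonnegativity of all finite-horizon costs from the origin is equivalent to a frequency inequality on the closed right half plane. He later showed that this inequality is not sufficient [11], and the correct test involves a Pick matrix [12]. We show that the strict discrete-time version of his original condition is necessary and sufficient for coercivity once a discount may be chosen.

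Sections 2 and 3 introduce the problem and the scheme. Section 4 contains the characterization, and Sections 5 and 6 the closed-loop results. Section 7 treats linear systems and Section 8 an exactly solvable example. After the conclusion in Section 9, Section 10 supplies the technical lemmas.

**Notation.** The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$, and $\mathcal K_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions. The distance to a finite set $\Pi$ is $\|\cdot\|_\Pi$. We write
$$\omega(x)=1+\|x\|^2,\qquad w(x,u)=1+\|x\|^2+\|u\|^2 .$$
Along a trajectory $(x_k,u_k)$, a subscript denotes evaluation, as in $\ell_k=\ell(x_k,u_k)$ and $w_k=w(x_k,u_k)$.

## 2 Problem setup

Consider $x_{k+1}=f(x_k,u_k)$ with constraints $x_k\in\mathbb X\subseteq\mathbb R^n$, $u_k\in\mathbb U\subseteq\mathbb R^m$ and stage cost $\ell$. The set of feasible pairs is $\mathbb Y=\{(x,u)\in\mathbb X\times\mathbb U: f(x,u)\in\mathbb X\}$. The feasible input sequences of length $T\le\infty$ from $x$ form the set $\mathbb U^T(x)$. We write
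$$J_T(x,u)=\sum_{k=0}^{T-1}\ell_k,\qquad J^{\rm av}_\infty(x,u)=\limsup_{T\to\infty}\frac1T J_T(x,u).$$

**Assumption 1 (Continuity and growth).** The sets $\mathbb X,\mathbb U$ are closed and $f,\ell$ are continuous. There is $L\ge1$ with $\omega(f(x,u))\le Lw(x,u)$ and $|\ell(x,u)|\le Lw(x,u)$ on $\mathbb Y$.

The next definition adapts discounted strict dissipativity [8, 9] so that it restricts only large states and inputs.

**Definition 2 (Dissipativity at infinity).** Let $\gamma\in[0,1]$. The system is *$\gamma$-dissipative at infinity* if there are $\lambda:\mathbb X\to\mathbb R$ and $\delta,c,C>0$ with $|\lambda|\le C\omega$ and
$$\ell(x,u)+\lambda(x)-\gamma\lambda(f(x,u))\ge\delta w(x,u)-c\qquad\text{on }\mathbb Y. \tag{1}$$

No lower bound on $\lambda$ is required. If (1) holds for $\gamma=1$ with $\lambda$ bounded below, which is the classical situation, then it holds for every $\gamma\in[0,1]$ after enlarging $c$.

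The following assumption is used only for the converse part of Theorem 7.

**Assumption 3 (Controllability).** There are an equilibrium $(x_e,u_e)\in\mathbb Y$ and $T_0,L_0\ge1$ with the following property. For each $x\in\mathbb X$ there are feasible $T_0$-step trajectories from $x$ to $x_e$ and from $x_e$ to $x$ along which $w_k\le L_0\,\omega(x)$.

The closed-loop results use the next one.

**Assumption 4 (Attainable average cost).** There are $\ell^\star\in\mathbb R$ and $C>0$ such that each $x\in\mathbb X$ admits $u\in\mathbb U^\infty(x)$ with $J_T(x,u)\le T\ell^\star+C\omega(x)$ for all $T\ge1$.

For example, this holds if $\ell^\star$ is the average cost of an optimal periodic orbit that can be reached from every $x$ in a fixed number of steps with $w_k\le L_0\,\omega(x)$.

## 3 Discounted MPC scheme

**Definition 5 (Discount, coercivity).** A *discount* is a family of weights $\beta_N:\mathbb I_{[0,N-1]}\to(0,1]$ with $\beta_N(0)=1$ and $\sum_k\beta_N(k)\to\infty$ as $N\to\infty$. The associated OCP is
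$$V_N^\beta(x)=\inf_{u\in\mathbb U^N(x)}J_N^\beta(x,u),\qquad J_N^\beta(x,u)=\sum_{k=0}^{N-1}\beta_N(k)\,\ell_k .$$
The discount is *(uniformly) coercive* if there are $\delta,c,C>0$ such that, for all sufficiently large $N$, all $x\in\mathbb X$ and all $u\in\mathbb U^N(x)$,
$$J_N^\beta(x,u)\ge\sum_{k=0}^{N-1}\beta_N(k)(\delta w_k-c)-C\omega(x). \tag{2}$$

Coercivity says that the OCP stays well posed, uniformly in $N$, under small quadratic perturbations of the cost. Under Assumption 1 it yields a minimizer whenever $\mathbb U^N(x)\neq\emptyset$. The MPC feedback applies the first input of any minimizer.

The *Cesàro discount of order* $s\in\{0,1,2,\dots\}$ is
$$\beta_N^s(k)=\binom{N-1-k+s}{s}\Big/\binom{N-1+s}{s}.$$
We write $J_N^s$, $V_N^s$ and $\mu_N^s$ for its cost, value function and feedback. Order $0$ is undiscounted MPC, and order $1$ is the linear discount of [2].

For $s\ge1$, abbreviate $\beta_k=\beta_N^s(k)$ and put $\beta_N=0$. With $j=N-1-k$, define
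$$\gamma_k=\frac{\beta_{k+1}}{\beta_k}=\frac{j}{j+s},\qquad \theta_k=1-\gamma_k=\frac{s}{j+s},\qquad d_k=\frac{\theta_k}{j+1}. \tag{3}$$
Then $\gamma_{N-1}=0$, $\ 0\le\gamma_k-\gamma_{k+1}\le1/(s+1)$, $\ \theta_0\le s/N$ and $\sum_k\theta_k\beta_k=1$. We call $\mathbb S\subseteq\{1,2,\dots\}$ a *coercive set of orders* if (2) holds with common constants for all $s\in\mathbb S$ and all $N\ge1$.

**Example 6 (Motivating example).** Let $x=(y,z)\in\mathbb R^2$, $u\in\mathbb R$, $\rho>0$ and
$$f(x,u)=(u,y),\qquad \ell(x,u)=\rho u^2-4y^2+4z^2-\rho\min\{(u-y)^2,4\}.$$
An input costs $\rho u^2$ now, earns $4u^2$ one step later, and costs $4u^2$ another step later. The bounded last term makes a 2-periodic orbit optimal, as Section 8 shows.

Without a discount, the final payment for $u_{N-2}$ falls outside the horizon. Hence $V_N^0\equiv-\infty$ for $\rho<4$ and every $N\ge2$. With the linear discount, $u_k^2$ has the coefficient $(\rho(N-k)-4)/N$ for $k\le N-2$, which is positive if $\rho>2$. So the linear discount repairs $\rho=3$. We will see that $\rho=1.1$ needs order $6$, and that no discount repairs $\rho=0.9$.

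## 4 Existence of a coercive discount

**Theorem 7 (Characterization).** *Let Assumption 1 hold, and consider the following statements.*

1. *The system is $\gamma$-dissipative at infinity for every $\gamma\in[0,1]$.*
2. *For some $s_0\ge1$, the set $\{s:s\ge s_0\}$ is a coercive set of orders.*
3. *Some discount is coercive.*

*Then $1\Rightarrow2\Rightarrow3$. Under Assumption 3, all three are equivalent.*

Statement 1 asks for no relation between the storage functions for different $\gamma$. Statement 3 allows nonmonotone weights and arbitrary jumps. Thus a discount cannot avoid a bad value of $\gamma$ by jumping over it.

*Proof.* $1\Rightarrow2$. As in the analysis of slowly varying systems, we change the storage function gradually along the horizon. Lemma 15 gives functions $\lambda_\gamma$ that satisfy (1) with common constants, and a constant $K$ with $|\lambda_\gamma-\lambda_{\gamma'}|\le K|\gamma-\gamma'|\,\omega$. If $s\ge1$ and $s+1\ge2KL/\delta$, then (3) gives
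$$\ell_k+\lambda_{\gamma_k}(x_k)-\gamma_k\lambda_{\gamma_{k+1}}(x_{k+1})\ge\tfrac\delta2w_k-c .$$
For $k=N-1$ the third term is absent, because $\gamma_{N-1}=0$. Multiply by $\beta_k$ and sum. Since $\beta_k\gamma_k=\beta_{k+1}$, the storage terms telescope to $\lambda_{\gamma_0}(x)\le C\omega(x)$. This proves (2) with $\delta/2$.

$2\Rightarrow3$. This follows from $\sum_k\beta_N^s(k)=(N+s)/(s+1)\to\infty$.

$3\Rightarrow1$. Here $K$ denotes constants that may depend on $\gamma$, but not on the state or the trajectory.

First let $\gamma=0$. Fix $N>T_0$ for which (2) holds. Given $(x,u)\in\mathbb Y$, rest at $x_e$ for $N-1-T_0$ steps, move to $x$, and apply $u$. All stages except the last have $w_k\le K\omega(x)$. So (2) gives $\ell(x,u)-\delta w(x,u)+c\ge-K\omega(x)$, which is (1) with $\lambda=K\omega$.

Now let $\gamma\in(0,1]$ and $\tilde g=\ell-\frac\delta2w+c$. Following the available-storage construction [13], define
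$$W(x)=\inf\Big\{\sum_{k=0}^{T-1}\gamma^k\tilde g_k:\ T\ge1,\ u\in\mathbb U^T(x),\ x_T=x_e\Big\}.$$
Assumption 3 gives $W\le K\omega$. By Lemma 16, such sums are bounded below over all loops from $x_e$ to $x_e$. Prefixing the transfer from $x_e$ to $x$ therefore gives $W\ge-K\omega$. Finally, $W(x)\le\tilde g(x,u)+\gamma W(f(x,u))$ on $\mathbb Y$. Hence $\lambda=-W$ satisfies (1) with $\delta/2$. $\square$

## 5 Asymptotic average performance

A well-posed OCP does not by itself give a good closed loop. For Cesàro discounts of order at least one, coercivity does so when combined with dissipativity and reachability. Put
$$\sigma=1+\ln N\quad\text{if }s=1,\qquad\sigma=s\quad\text{if }s\ge2 .$$

**Theorem 8 (Performance).** *Let Assumptions 1 and 4 hold, let the system be $1$-dissipative at infinity, and let $\mathbb S$ be a coercive set of orders. Then there is $K_0$ such that the following holds for all $s\in\mathbb S$, $N\ge K_0\sigma$ and $x\in\mathbb X$. The closed loop under $\mu_N^s$ is well defined and bounded, and*
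$$J^{\rm av}_\infty(x,\mu_N^s)\le\ell^\star+K_0\,\sigma/N .$$

In this proof, in Section 6 and in Lemmas 17–19, we subtract $\ell^\star$ from $\ell$, so that $\ell^\star=0$. This does not change the minimizers. We use common constants $\delta\le C$ and $c$ in (1), (2) and Assumption 4. The letter $K$ denotes constants independent of $x$, $N$ and $s\in\mathbb S$.

*Proof.* Take $\lambda$ from (1) with $\gamma=1$, and let $\tilde\ell=\ell+\lambda-\lambda\circ f\ge\delta w-c$. Summation by parts gives, as in [2] for $s=1$,
$$J_N^s(x,u)+\lambda(x)=\sum_k\beta_k\tilde\ell_k+\sum_k\theta_k\beta_k\lambda(x_{k+1}). \tag{4}$$
Let $(x_k,u_k)$ be the optimal prediction at $x$. By Lemma 18,
$$V_N^s(x_1)-V_N^s(x)\le-\ell_0+K\frac\sigma Nw_0. \tag{5}$$

Put $U=V_N^s+\lambda$. For small $\sigma/N$, identity (4) and Lemma 17 give
$$\tfrac\delta2w_0-cN-K\le U(x)\le2C\omega(x),$$
and (5) gives
$$U(x_1)-U(x)\le-\tfrac\delta2w_0+c. \tag{6}$$
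Thus $U(x_1)\le(1-\frac{\delta}{4C})U(x)+c$, so $U$ is bounded above along the closed loop. By the lower bound on $U$, the states, the inputs and the values of $V_N^s$ are bounded along it.

Summing (6) along the closed loop shows that the upper time average of $w$ is at most $2c/\delta$. Summing (5) then gives $J^{\rm av}_\infty\le 2cK\sigma/(\delta N)$. $\square$

The dynamic programming recursion for $V_N^s$ is a form of Halpern's anchored iteration. For bounded problems, rates of this type are known from that literature [14, 15]. The new point is that the rate survives where the undiscounted value functions are $-\infty$.

## 6 Practical asymptotic stability

**Assumption 9 (Strict pre-dissipativity and stabilizability).** There is a feasible periodic orbit $\Pi$ of state–input pairs with average cost $\ell^\star$ that is minimal, meaning that its states $\Pi_{\mathbb X}$ are pairwise distinct. There are a continuous $\lambda$ satisfying Definition 2 with $\gamma=1$, and $\alpha,\bar\alpha\in\mathcal K_\infty$, such that $\tilde\ell=\ell-\ell^\star+\lambda-\lambda\circ f$ satisfies:

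- $\tilde\ell(x,u)\ge\alpha(\|(x,u)\|_\Pi)$ on $\mathbb Y$;
- each $x\in\mathbb X$ admits $u\in\mathbb U^\infty(x)$ with $\sum_{k\ge0}\tilde\ell_k\le\bar\alpha(\|x\|_{\Pi_{\mathbb X}})$.

Under this assumption, no bounded trajectory has an average cost below $\ell^\star$.

**Theorem 10 (Global practical asymptotic stability).** *Let Assumptions 1, 4 and 9 hold, and let $\mathbb S$ be a coercive set of orders. There is $\phi\in\mathcal{KL}$ with the following property. For every $\varepsilon>0$ there is $\nu>0$ such that, if $s\in\mathbb S$ and $s\sigma/N\le\nu$, every closed-loop trajectory under $\mu_N^s$ satisfies*
$$\|(x(t),u(t))\|_\Pi\le\max\{\phi(\|x(0)\|_{\Pi_{\mathbb X}},t),\ \varepsilon\}\qquad\text{for all }t\ge0 .$$

*Proof.* Let $\lambda_\Pi$ be the mean of $\lambda$ over $\Pi_{\mathbb X}$, and now put $U=V_N^s+\lambda-\lambda_\Pi$. Fix $\eta>0$. For small $s\sigma/N$, Lemma 19 gives, along the optimal prediction at any $x$,
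$$\tfrac14\tilde\ell_0-2\eta\le U(x)\le2\bar\alpha(\|x\|_{\Pi_{\mathbb X}})+2\eta. \tag{7}$$
Since $w_0\le(\tilde\ell_0+c)/\delta$, inequality (5) also gives $U(x_1)\le U(x)-\frac12\tilde\ell_0+\eta$ for small $\sigma/N$.

Let $W=\max\{U-2\eta,0\}$ and $\chi(r)=\alpha(\bar\alpha^{-1}(r/2))$. By (7), $\tilde\ell_0\ge\chi(W(x))$. Distinguishing whether $\chi(W(x))\ge4\eta$, we obtain
$$W(x_1)\le\max\{\hat\chi(W(x)),r_\eta\},$$
where
$$\hat\chi(r)=\max_{0\le r'\le r}\big(r'-\tfrac14\chi(r')\big),\qquad r_\eta=\chi^{-1}(4\eta)+\eta .$$
The function $\hat\chi$ is continuous and nondecreasing, with $0\le\hat\chi(r)<r$ for $r>0$. Its iterates $\hat\chi^t$ are therefore bounded by a $\mathcal{KL}$ function that does not depend on $\eta$, $s$ or $N$. Using (7) again,
$$\alpha(\|(x(t),u(t))\|_\Pi)\le4W(x(t))+16\eta\le\max\big\{8\hat\chi^t\big(2\bar\alpha(\|x(0)\|_{\Pi_{\mathbb X}})\big),\,32r_\eta\big\}.$$
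It remains to choose $\eta$ with $32r_\eta\le\alpha(\varepsilon)$. $\square$

The order $s_0$ in Theorem 7 depends on the problem. It need not be known, because the constants above are uniform in $s$.

**Corollary 11 (A system-independent scheme).** *Let Assumptions 1 and 4 and statement 1 of Theorem 7 hold, and choose $s=\lceil\ln N\rceil$. For all large $N$, the closed loop is well defined and bounded, and $J^{\rm av}_\infty\le\ell^\star+O(\ln N/N)$. If Assumption 9 also holds, then the estimate of Theorem 10 holds with $\varepsilon\to0$ as $N\to\infty$.*

## 7 Linear systems and convexity

In this section, $\mathbb X=\mathbb R^n$, $\mathbb U=\mathbb R^m$ and $f=Ax+Bu$ with $(A,B)$ stabilizable. The cost is $\ell=q+r$, where $r$ is continuous with $r/w\to0$ at infinity, and
$$q(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^*M\begin{bmatrix}x\\u\end{bmatrix}.$$
The matrix $M$ is real symmetric and may be indefinite. Its upper left block is denoted by $Q$.

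A *mode* is a nonzero pair $(x,u)\in\mathbb C^{n+m}$ with $x=\zeta(Ax+Bu)$ for some $|\zeta|\le1$. For $\zeta\ne0$, it generates the nondecaying trajectory $\zeta^{-k}(x,u)$. The strict discrete-time form of Willems' condition is
$$q(x,u)>0\quad\text{for every mode }(x,u). \tag{W}$$

**Theorem 12 (Frequency condition).** *In this setting, each of the three statements of Theorem 7 is equivalent to (W). If $q<0$ at some mode, then for every discount $V_N^\beta\equiv-\infty$ for all large $N$.*

*Proof.* Assume (W). A substitution $u=Fx+v$ maps modes to modes and changes $w$ by bounded factors, so we may take $A$ to be Schur stable.

We use the strict Kalman–Yakubovich–Popov lemma [16], which needs no controllability. It applies if $\bar A$ has no eigenvalue on the unit circle and $q((\xi I-\bar A)^{-1}\bar Bu,u)>0$ for all $|\xi|=1$ and $u\ne0$. It then gives a symmetric $P$ such that
$$q(x,u)+x^\top Px-(\bar Ax+\bar Bu)^\top P(\bar Ax+\bar Bu)$$
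is positive definite. For $(\bar A,\bar B)=\sqrt\gamma\,(A,B)$, the frequency hypothesis is (W) on the circle $|\zeta|=\sqrt\gamma$. Since $r/w\to0$, the function $\lambda(x)=x^\top Px$ satisfies (1). This gives statement 1, and hence statements 2 and 3.

Next, let $q(\hat x,\hat u)<0$ at a mode. If $\zeta=0$, then $\hat x=0$, and applying $\hat u$ only at the last stage gives a negative quadratic cost from the origin.

If $\zeta\ne0$, then $1/\zeta$ is not an uncontrollable eigenvalue, so $\hat x$ lies in the complexified reachable subspace. Steer from $0$ to $\hat x$ in $n$ steps and then follow the mode. This gives
$$\sum_k\beta_N(k)q_k\le K+q(\hat x,\hat u)\sum_{k\ge n}\beta_N(k)<0$$
for large $N$, with $K$ independent of $N$.

In both cases, the real or the imaginary part of the input has negative quadratic cost. Scaling it shows $V_N^\beta\equiv-\infty$.

Finally, suppose that (W) fails. Then the preceding argument applies to the cost $\ell-\delta w$ for every $\delta>0$. So (2) fails for every discount. $\square$

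For quadratic costs we can also determine which orders work. Take $A$ to be Schur stable, after a feedback substitution if necessary, and define
$$G(\zeta)=\begin{bmatrix}\zeta(I-\zeta A)^{-1}B\\ I\end{bmatrix}=\sum_{a\ge0}g_a\zeta^a,\qquad\Phi(\zeta,\xi)=G(\zeta)^*MG(\xi).$$

**Theorem 13 (Convexity).** *Let $r=0$ and let $A$ be Schur stable.*

*(a) For $s\ge0$, the functional $J_N^s(x,\cdot)$ is convex for all $N$ if and only if*
$$\frac{\Phi(\zeta,\xi)}{(1-\bar\zeta\xi)^{s+1}}$$
*is a positive semidefinite kernel on the open unit disc.*

*(b) Let (W) hold, and choose $\epsilon>0$ with $\Phi(\zeta,\zeta)\succeq\epsilon I$ for $|\zeta|\le1$. Put*
$$\Gamma=\sum_{a,a'\ge1}aa'\,\|(A^{a-1}B)^\top QA^{a'-1}B\| .$$
*Then, for all $s\ge1$ and all $N$,*
$$J_N^s(0,u)\ge\Big(\epsilon-\frac{\Gamma}{s+1}\Big)\sum_k\beta_k\|u_k\|^2 .$$
*In particular, the OCP is strictly convex at every horizon if $s\ge1$ and $s+1>\Gamma/\epsilon$.*

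For $s=0$, part (a) is a Pick condition, as in [12]. The linear discount replaces its Szegő kernel by the Bergman kernel. Convexity is preserved if convex cost terms or convex constraints are added. So the discount can also turn a nonconvex problem with compact constraints into a convex one.

*Proof.* Let $b_j=\binom{j+s}{s}$ and $M_{aa'}=g_a^\top Mg_{a'}$. Reverse time by setting $v_j=u_{N-1-j}$, with $v_j=0$ for $j\ge N$. Then
$$b_{N-1}J_N^s(0,u)=\sum_{j,a,a'\ge0}b_j\,v_{j+a}^*M_{aa'}v_{j+a'}=:\sum_{i,i'}v_i^*H_{ii'}v_{i'} . \tag{8}$$

(a) The blocks $H_{ii'}$ do not depend on $N$. Since $\sum_jb_jt^j=(1-t)^{-s-1}$, the series $\sum H_{ii'}\bar\zeta^i\xi^{i'}$ equals the stated kernel. If all finite sections of $H$ are positive semidefinite, then so is the kernel, by passing to the limit. Conversely, Cauchy's formula expresses (8) as a limit of quadratic forms of the kernel at finitely many points.

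(b) Consider the $\mathbb C^m$-valued holomorphic functions on the unit disc with finite norm
$$\|\varphi\|^2=\frac s\pi\int_{|\zeta|<1}\|\varphi(\zeta)\|^2(1-|\zeta|^2)^{s-1}\,d\mathrm{area}.$$
The monomials are orthogonal, with $\|\zeta^j\|^2=1/b_j$. Let $S$ be multiplication by $\zeta$, so that $\|S\|\le1$. The commutator $S^*S-SS^*$ is diagonal, with entries
$$0\le\frac{j+1}{j+s+1}-\frac{j}{j+s}\le\frac1{s+1}.$$
Exchanging adjacent factors $aa'$ times gives $\|S^aS^{*a'}-S^{*a'}S^a\|\le aa'/(s+1)$.

For $\varphi=\sum_jb_jv_j\zeta^j$, we have $\|\varphi\|^2=\sum_jb_j\|v_j\|^2$ and $S^*\varphi=\sum_jb_jv_{j+1}\zeta^j$. Hence (8) equals
$$\sum_{a,a'}\langle\varphi,M_{aa'}S^aS^{*a'}\varphi\rangle\ \ge\ \sum_{a,a'}\langle S^{a'}\varphi,M_{aa'}S^a\varphi\rangle-\frac\Gamma{s+1}\|\varphi\|^2 .$$
The sum on the right is the weighted integral of $\varphi^*\Phi(\bar\zeta,\bar\zeta)\varphi$, which is at least $\epsilon\|\varphi\|^2$. Dividing by $b_{N-1}$ finishes the proof. $\square$

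The idea that multiplication by a high power of a kernel turns pointwise positivity into positivity of a form goes back to Pólya, Quillen, and Catlin and D'Angelo [17]. The comparison of the two operator orderings is borrowed from Berezin–Toeplitz quantization.

## 8 Example

**Example 14 (Exact thresholds).** We return to Example 6.

*Assumptions.* Let
$$h(y,u)=\tfrac\rho2(y^2+u^2)-\rho\min\{(u-y)^2,4\}+3\rho .$$
Writing $2(y^2+u^2)=(u+y)^2+(u-y)^2$ shows that $h\ge0$, with equality exactly for $u=-y=\pm1$. With $\ell^\star=-3\rho$ and $\lambda(x)=\frac\rho2y^2-4z^2+\frac12h(z,y)$, we get
$$\tilde\ell=\tfrac12h(y,u)+\tfrac12h(z,y).$$
This function grows quadratically and vanishes exactly on the 2-periodic orbit generated by $u_k=(-1)^k$. Moreover, the last two inputs determine the state. Hence Assumptions 1, 3, 4 and 9 hold for every $\rho>0$.

*Cesàro discounts.* For $s\ge1$ and $j=N-1-k\ge1$, the coefficient of $u_k^2$ in the quadratic part of $J_N^s$ is
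$$\rho\beta_k-4\beta_{k+1}+4\beta_{k+2}=\beta_k\Big(\rho-\frac{4js}{(j+s)(j+s-1)}\Big).$$
For $j=0$ it is $\rho\beta_k$. The fraction is maximal at $j=s$, where it equals
$$\rho_s=1+\frac1{2s-1}.$$
If $\rho<\rho_s$, then $V_N^s\equiv-\infty$ for all $N>s$. If $\rho>\rho_s$, then $\{s\}$ is a coercive set of orders, because
$$J_N^s\ge(\rho-\rho_s)\sum_k\beta_ku_k^2-4\|x\|^2-4\rho\sum_k\beta_k$$
and
$$\sum_k\beta_kw_k\le\sum_k\beta_k(1+3u_k^2)+2\|x\|^2 .$$
In that case Theorems 8 and 10 apply.

*Arbitrary discounts.* The modes are $x=(\zeta u,\zeta^2u)$ with $u\neq0$, and at them $q=\big(\rho-1+(2|\zeta|^2-1)^2\big)|u|^2$. So (W) holds exactly for $\rho>1$. Together with Example 6 and Theorem 12, this gives the following thresholds.

| Weights | Coercive if | Value $-\infty$ for all large $N$ if |
|---|---|---|
| undiscounted | $\rho>4$ | $\rho<4$ |
| linear discount | $\rho>2$ | $\rho<2$ |
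| Cesàro order $s\ge1$ | $\rho>1+\frac1{2s-1}$ | $\rho<1+\frac1{2s-1}$ |
| best choice of discount | $\rho>1$ | $\rho<1$ |

For the quadratic part of the cost, $\epsilon=\rho-1$ and $\Gamma=20$. Theorem 13 guarantees convexity for $s+1>20/\epsilon$, while every order $1\le s<(1+\epsilon)/(2\epsilon)$ fails. Thus the dependence on $1/\epsilon$ cannot be improved, and no fixed order serves all problems that satisfy (W).

## 9 Discussion and conclusion

Besides averaging out the phase of a periodic orbit, a discount can prevent predictions from exploiting an unbounded storage function. Under Assumptions 1 and 3, a coercive discount exists exactly when dissipativity at infinity holds for all $\gamma\in[0,1]$. The Cesàro discounts then achieve this whenever any discount does. This benefit concerns steady-state operation too, for which the examples in [3] showed no advantage of discounting.

The results have three limits.

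- Discounts do not replace terminal costs in every pre-dissipative problem. The example $x^+=2x+u$, $\ell=u^2$ discussed in [6] violates (W), and every discount returns $u=0$ there.
- For nonlinear systems, the necessity statement concerns uniform coercivity. It does not exclude that a noncoercive OCP happens to give a good closed loop. In the linear setting, Theorem 12 leaves this possibility open only when $q$ is nonnegative at all modes and vanishes at one.
- Assumptions 1 and 4 are global. Faster growth and initial states without a feasible continuation are not covered.

## 10 Technical parts of the proofs

**Lemma 15 (Lipschitz family of storage functions).** *Let Assumption 1 and statement 1 of Theorem 7 hold. Then there are functions $\lambda_\gamma$, $\gamma\in[0,1]$, that satisfy Definition 2 with common constants, and a constant $K$ with $|\lambda_\gamma-\lambda_{\gamma'}|\le K|\gamma-\gamma'|\,\omega$.*

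*Proof.* A storage function for the factor $\bar\gamma$ satisfies $|\lambda\circ f|\le CLw$. It therefore satisfies (1) with $\delta/2$ whenever $|\gamma-\bar\gamma|<\delta/(2CL)$. Finitely many of these intervals cover $[0,1]$; denote their storage functions by $\lambda^{(i)}$. Take a subordinate Lipschitz partition of unity $(\pi_i)$ and put $\lambda_\gamma=\sum_i\pi_i(\gamma)\lambda^{(i)}$. For fixed $\gamma$, inequality (1) is preserved under convex combinations, which gives the claim. $\square$

**Lemma 16 (Exponential weights from shifted discounts).** *Let a discount be coercive with constants $\delta,c,C$, let $(x_e,u_e)\in\mathbb Y$ be an equilibrium, and let $\gamma\in(0,1]$. Then there is $K$ such that every feasible trajectory with $x_0=x_T=x_e$, of any length $T$, satisfies*
$$\sum_{k=0}^{T-1}\gamma^k\big(\ell_k-\tfrac\delta2w_k+c\big)\ge-K .$$

*Proof.* Fix $N$ so large that (2) holds and
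$$Z:=\sum_{i=0}^{N-1}\gamma^{-i}\beta_N(i)\ge2C/\delta .$$
Extend the trajectory by the equilibrium in both time directions, and let $g=\ell-\delta w+c$. Applying (2) from time $t$ gives
$$\sum_{i=0}^{N-1}\beta_N(i)\,g_{t+i}\ge-C\omega(x_t).$$

Multiply this by $\gamma^t$ and sum over $t\in\mathbb I_{[1-N,T-1]}$. Each $g_k$ with $k\in\mathbb I_{[0,T-1]}$ receives exactly the weight $Z\gamma^k$. At most $2N$ other indices occur. They all belong to the equilibrium and have weights at most $Z\gamma^{1-N}$. The terms with $t<0$ on the right also belong to the equilibrium. Hence
$$Z\sum_{k=0}^{T-1}\gamma^kg_k\ge-C\sum_{k=0}^{T-1}\gamma^kw_k-K',$$
where $K'$ is independent of $T$ and of the trajectory. Divide by $Z$ and use $C/Z\le\delta/2$. $\square$

In the remaining lemmas, $(x_k,u_k)$ is an optimal prediction at $x$ unless stated otherwise, and $\tau_k=\sum_{i=k}^{N-1}\beta_i\ell_i$.

**Lemma 17 (Weighted bounds on optimal predictions).** *Under the hypotheses of Theorem 8, we have $V_N^s\le C\omega$ and $\tau_k\le C\beta_k\omega(x_k)$. Moreover,*
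$$\sum_k\theta_k\beta_kw_k\le K\Big(1+\frac sNw_0\Big),\qquad\sum_kd_k\beta_kw_k\le K\frac\sigma Nw_0. \tag{9}$$

*Proof.* For the input of Assumption 4,
$$J_N^s(x,u)=\sum_k\theta_k\beta_kJ_{k+1}(x,u)\le C\omega(x).$$
The Cesàro weights satisfy $\beta_N^s(k+i)=\beta_N^s(k)\beta_{N-k}^s(i)$. So the principle of optimality gives $\tau_k=\beta_kV_{N-k}^s(x_k)\le C\beta_k\omega(x_k)$.

Let $E_k=\sum_{i\ge k}\beta_iw_i$ and $F_k=\sum_{i\ge k}\beta_i$. Combining the bound on $\tau_k$ with (2) for the horizon $N-k$ yields
$$E_k\le\kappa(\beta_kw_k+F_k),\qquad\kappa=\max\{1,\,2C/\delta,\,c/\delta\}.$$

Let $(D_k)$ be positive and nondecreasing, with $D_k-D_{k-1}\le D_k/(2\kappa)$. Summation by parts gives
$$\begin{aligned}\sum_kD_k\beta_kw_k&=D_0E_0+\sum_{k\ge1}(D_k-D_{k-1})E_k\\&\le\kappa D_0w_0+\frac12\sum_kD_k\beta_kw_k+\kappa\sum_kD_k\beta_k .\end{aligned}$$
Therefore
$$\sum_kD_k\beta_kw_k\le2\kappa\Big(D_0w_0+\sum_kD_k\beta_k\Big). \tag{10}$$

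With $j=N-1-k$, both sequences
$$D_k=\frac{s}{j+s+4\kappa},\qquad D_k'=\frac{s}{(j+s+4\kappa)(j+1+4\kappa)}$$
are admissible in (10). They satisfy $D_k\le\theta_k\le(1+4\kappa)D_k$ and $D_k'\le d_k\le(1+4\kappa)^2D_k'$. The first bound in (9) now follows from $\theta_0\le s/N$ and $\sum_k\theta_k\beta_k=1$.

For the second bound, note that $d_0\le1/N$ and
$$\sum_kd_k\beta_k=\binom{N-1+s}{s}^{-1}\sum_{j=0}^{N-1}\frac1{j+1}\binom{j+s-1}{s-1}.$$
For $s=1$, this is at most $(1+\ln N)/N$. For $s\ge2$, the summands equal $\frac1{s-1}\binom{j+s-1}{s-2}$, and their sum is at most $\frac1{s-1}\binom{N+s-1}{s-1}$. The whole expression is then at most $\frac{s}{(s-1)N}$. In both cases it is at most $\sigma/N$. Since $w_0\ge1$, the claim follows. $\square$

**Lemma 18 (Shifted candidate solution).** *Under the hypotheses of Theorem 8, inequality (5) holds for all $N\ge2$.*

*Proof.* At $x_1$, use the inputs $u_1,\dots,u_{N-1}$, followed by the first input that Assumption 4 provides at $x_N$. The appended stage costs at most $C\omega(x_N)$. With $\tau_N=0$, we get
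$$\begin{aligned}V_N^s(x_1)&\le\sum_{k=1}^{N-1}\frac{\tau_k-\tau_{k+1}}{\gamma_{k-1}}+C\beta_{N-1}\omega(x_N)\\&=\tau_1+\Big(\frac1{\gamma_0}-1\Big)\tau_1+\sum_{k=1}^{N-2}\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)\tau_{k+1}+C\beta_{N-1}\omega(x_N).\end{aligned}$$
The coefficients in parentheses are nonnegative, so we may insert $\tau_k\le C\beta_k\omega(x_k)$ in those terms. By (3), $1-\gamma_k/\gamma_{k-1}=d_k$ for $k\ge1$, and $d_{N-1}=1$. Using also $\omega(x_{k+1})\le Lw_k$, we obtain
$$V_N^s(x_1)\le\tau_1+CL\Big(\theta_0w_0+\sum_{k=1}^{N-1}d_k\beta_kw_k\Big).$$
Now (5) follows from $\tau_1=V_N^s(x)-\ell_0$, $\ \theta_0\le\sigma/N$ and (9). $\square$

**Lemma 19 (Bounds on the Lyapunov function).** *Under the hypotheses of Theorem 10, for each $\eta>0$ the bounds (7) hold for all $x\in\mathbb X$ once $s\sigma/N$ is small enough.*

*Proof.* The states of $\Pi$ are distinct, and $\lambda-\lambda_\Pi$ sums to zero over them. Hence there is a bounded continuous function $\psi$ on $\mathbb X$ such that
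$$e(x,u):=\lambda(f(x,u))-\lambda_\Pi-\psi(f(x,u))+\psi(x)$$
vanishes on $\Pi$. By continuity, $|e|\le\eta$ in a neighborhood of $\Pi$. Outside it, $\tilde\ell$ is bounded away from zero and $|e|\le Kw\le K(\tilde\ell+c)/\delta$. Thus $|e|\le\eta+K_\eta\tilde\ell$ on $\mathbb Y$ for some $K_\eta\ge1$.

The weights $\theta_k\beta_k$ are proportional to $\binom{j+s-1}{s-1}$, so they are nonincreasing in $k$. Summation by parts gives
$$\Big|\sum_k\theta_k\beta_k\big(\psi(x_{k+1})-\psi(x_k)\big)\Big|\le2\theta_0\|\psi\|_\infty .$$
By (4), every feasible prediction therefore satisfies
$$\Big|J_N^s(x,u)+\lambda(x)-\lambda_\Pi-\sum_k\beta_k\tilde\ell_k\Big|\le\eta+2\theta_0\|\psi\|_\infty+K_\eta\sum_k\theta_k\beta_k\tilde\ell_k. \tag{11}$$

For the upper bound, insert the input of Assumption 9 and use $\theta_k\beta_k\le\theta_0$. This gives
$$U(x)\le(1+K_\eta\theta_0)\,\bar\alpha(\|x\|_{\Pi_{\mathbb X}})+\eta+2\theta_0\|\psi\|_\infty,$$
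which implies the upper bound in (7) for small $s/N$.

For the lower bound, insert the optimal prediction. If $\theta_k>1/(2K_\eta)$, then $j+1\le j+s<2K_\eta s$. Hence, for every $k$,
$$\theta_k\le\frac1{2K_\eta}+2K_\eta s\,d_k .$$
Using $0\le\tilde\ell\le Kw$ and (9) in (11), we obtain
$$U(x)\ge\frac12\sum_k\beta_k\tilde\ell_k-\eta-2\theta_0\|\psi\|_\infty-KK_\eta^2\,\frac{s\sigma}N\,w_0 .$$
Since $w_0\le(\tilde\ell_0+c)/\delta$, the right-hand side is at least $\frac14\tilde\ell_0-2\eta$ for small $s\sigma/N$. $\square$
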